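# Hölder-Scale Stability of Diffusion Sampling under Score Error: Optimal Orders and a Computational Threshold at Four

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned score is usually accurate at high noise and poor at low noise. Smooth statistics barely see fine scales, so one might hope that they are protected from low-noise errors. The standard samplers give little protection: errors confined to noise levels below $\sigma$ can move the mean by $\sigma$. We determine how much better any sampler can do. For every $\gamma>0$ and every sub-Gaussian target, we construct a sampler with polynomially many score queries for which the $L^2$ score error at level $\sigma$ affects $\gamma$-Hölder statistics with weight $\sigma^\gamma$. This exponent is optimal. For $\gamma\le4$ the sampler runs in time polynomial in the dimension, whereas attaining any exponent above four is NP-hard. As an application, in fixed dimension every rate-optimal score estimator yields the minimax rate under the Hölder metric of any given order, up to logarithms, with no retraining and no access to the data. The reverse SDE driven by such an estimator can remain at the Wasserstein-1 rate.

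## 1 Introduction

Generated samples are often used to compute averages of smooth functions. The appropriate loss is then the integral probability metric $\mathsf d_\gamma$ over $\gamma$-Hölder test functions. For a $\beta$-smooth density in dimension $d$, the minimax rate in this metric is $n^{-(\beta+\gamma)/(2\beta+d)}+n^{-1/2}$ [1, 2]. Wasserstein GANs attain rates of this form for $\gamma>1$ [3].

The rates known for diffusion models stop improving at $\gamma=1$ [4–7]. The obstruction lies in the sampler. An error at a fine scale displaces a particle, nothing undoes the displacement, and even a linear statistic records it. This leaves open whether score accuracy suffices for higher-order accuracy of samples, and whether such samples can be produced efficiently.

Our starting point is an idea of Moraffah and Moraffah [8] from linear inverse problems. They weight the score error at each time by its propagation into a norm chosen from a scale. The resulting score-propagation functional defines a regularity threshold, and a correction adapted to the forward operator can reduce the functional. We apply this idea to the scale of test functions. Gaussian noising takes the role of the smoothing operator: the scores above level $\sigma$ control the target only after smoothing at that level. Our correction uses those scores to fix the local moments of the output at scale $\sigma$.

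**Contributions.** Say that a sampler has order $a$ if score error at level $\sigma$ enters its error bound with weight $\sigma^a$. We establish the following.

| Samplers | Best order in $\mathsf d_\gamma$ |
|---|---|
| Reverse SDE and probability flow ODE | at most $\min\{\gamma,1\}$ |
| Polynomial time, if 3-coloring is hard | exactly $\min\{\gamma,4\}$ |
| Polynomially many queries, or no restriction | exactly $\gamma$ |

To our knowledge, no order above one was known for any efficient sampler. The upper bounds assume no density for the target and no regularity of the learned score. They also carry the minimax theory of score-based sampling from $\gamma\le1$ to every $\gamma$, using only $L^2$ score accuracy.

## 2 Background and Problem Statement

Let $\mathcal D_d$ be the set of laws $p$ on $\mathbb R^d$ such that
$$p(|y|>\sqrt d+u)\le e^{-u^2/2}\qquad(u\ge0).$$
It contains the standard Gaussian and every law on $[-1,1]^d$, and its members have second moment at most $6d$.

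Put $p_t=p*N(0,tI)$ and $s_t=\nabla\log p_t$. A learned score is any Borel field $\hat s_t(x)$. Its score-matching error above noise level $\sigma$ is
$$\varepsilon(\sigma)^2=\int_{\sigma^2}^\infty\|\hat s_t-s_t\|_{L^2(p_t)}^2\,dt .$$
A field trained only up to time $T$ can be extended by $-x/t$, which adds at most $6d/T$ to this integral.

For $\gamma>0$ let $k=\lceil\gamma\rceil-1$. Tensors carry the Hilbert–Schmidt norm $|\cdot|$. The class $\mathcal C^\gamma$ consists of the functions $\phi$ with $|\nabla^l\phi|\le1$ for $0\le l\le k$ and $|\nabla^k\phi(x)-\nabla^k\phi(y)|\le|x-y|^{\gamma-k}$. Writing $p(\phi)=\int\phi\,dp$, we set
$$\mathsf d_\gamma(q,p)=\sup_{\phi\in\mathcal C^\gamma}|q(\phi)-p(\phi)|.$$

A sampler receives $d$, a tolerance $\eta\in(0,1/2]$, and query access to $\hat s$. It returns a random point, whose law we call $q$.

**Definition 1.** The *score-propagation functional* of order $a>0$ is
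$$\mathfrak A_a=\mathfrak A_a(p,\hat s)=\sum_{j\ge0}2^{-aj}\min\{1,\varepsilon(2^{-j})\}.$$
A sampler has *order $a$ in $\mathsf d_\gamma$* if there is a constant $b$ such that, for all $d$, $\eta$, $p\in\mathcal D_d$ and $\hat s$,
$$\mathsf d_\gamma(q,p)\le b\,\bigl(d+\log(1/\eta)\bigr)^b\,\mathfrak A_a+\eta .$$

**Remark 1.** The reverse SDE and the probability flow ODE, run to $t=0$, have order at most one in every $\mathsf d_\gamma$. Take $p=\delta_0$ on $\mathbb R$ and $\rho\le1$. Let $\hat s_t(x)=-x/t$ for $t>\rho^2$ and $\hat s_t(x)=(\rho-x)/t$ otherwise. Then $\mathfrak A_a\le C_a\rho^a$ for every $a$. Both samplers output $\rho$, and $\mathsf d_\gamma(\delta_\rho,\delta_0)\ge c\rho$.

The problem is to find the largest attainable order, with and without a limit on running time.

"Polynomial" means polynomial in $d/\eta$ for fixed $\gamma$. We use real arithmetic. Score queries, arithmetic operations, comparisons, square roots, and uniform and Gaussian draws have unit cost, and diagonalizing a symmetric matrix has polynomial cost. The hardness reduction also works on Turing machines. Constants $c,C$ depend only on $\gamma$ and $a$ unless stated otherwise.

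## 3 Literature Review

Girsanov's theorem bounds the total variation error of the reverse SDE by the unweighted score error [9, 10]. Oko, Akiyama and Suzuki [4] showed that in Wasserstein-1 distance the error at level $\sigma$ can be weighted by $\sigma$. This first-order bound is the closest predecessor of Theorem 1. Later work sharpened the statistical rates and extended them to other samplers and to manifolds [5–7].

Giapitzakis, Moitra, Risteski and Rohatgi [11] bound the error of the reverse SDE on individual statistics under a Poincaré-type condition. They also ask whether other methods can make better use of an imperfect score, and whether a computational–statistical gap arises. Their specific question concerns total variation under a Poincaré inequality, and we do not resolve it. We settle its counterpart for Hölder metrics and general targets.

The exact denoiser is a martingale along the reverse process. Daras et al. [12] penalize violations of this property during training, and Pang et al. [13] use it to calibrate a trained score. We measure such violations for all polynomials of degree at most $k$ and remove them at sampling time.

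Several tools come from elsewhere:

- The base chain is the stochastic localization form of the diffusion sampler [14].
- Unbiased Hermite estimates of moments, followed by projection onto feasible moments, are due in the mixture setting to Wu and Yang [15]. We also use their $\chi^2$ computation.
- Telescoping across scales is familiar from multilevel Monte Carlo [16], and moment-matching trees from stochastic programming [17].
- Our semidefinite constraints are localizing matrices [18]. Point sets with prescribed higher moments appear in [19].
- Hardness of moment matching goes back to Pitowsky [20]; see [21] for a recent sampling version. Our reduction uses Kilian's randomization [22] and the idea of locally simulatable witnesses [23].

## 4 Hölder-Scale Stability Theory

We first construct the sampler, then bound its error, and then show that neither its order nor its range of efficiency can be improved.

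A *functional* is a linear form on polynomials of degree at most $k$. A measure defines one by integration. Around a center $x$ and at radius $r$ we use the Hilbert norm
$$\|S\|_{x,r}^2=\sum_{l=0}^k\Bigl|S\Bigl(\bigl(\tfrac{\cdot-x}{r}\bigr)^{\otimes l}\Bigr)\Bigr|^2 .$$
Given an integer $N\ge2$, set
$$J=\Bigl\lceil\frac{\log_2N}{2\gamma}\Bigr\rceil,\qquad B=\lceil4^{\gamma+1}\rceil,\qquad R=\bigl\lceil\sqrt d+\sqrt{2\log N}\bigr\rceil,\qquad r_j=2^{-j}R .$$

**Definition 2.** Let $\kappa\ge1$. A compact convex set $\mathcal K$ of functionals is *$\kappa$-admissible* if:

1. every positive measure of mass at most one on the unit ball is within $1/N$ of $\mathcal K$ in $\|\cdot\|_{0,1}$;
2. every $\lambda\in\mathcal K$ is represented by a positive measure $\nu$ with $\int|z|^\gamma d\nu\le\kappa^\gamma\lambda(1)$.

Given such a set, the sampler has four steps.

**Step 1: the base chain.** Draw $\theta$ uniformly from $(0,1/N)$, once for the whole run, and put $\tau_i=\theta+i/N$. Let $\hat m(\tau,z)=(z+\hat s_{1/\tau}(z/\tau))/\tau$ be the learned denoiser. The chain is
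$$Z_{\tau_0}\sim N(0,\theta I),\qquad Z_{\tau_{i+1}}\sim N\bigl(Z_{\tau_i}+\hat m(\tau_i,Z_{\tau_i})/N,\ I/N\bigr).$$
Let $T_0=\theta$ and $T_j=T_{j-1}+4^j$. Block $j\ge1$ consists of the states at times in $(T_{j-1},T_j]$, with $Z_{\tau_0}$ included in block 1. Put
$$U_j=4^{-j}(Z_{T_j}-Z_{T_{j-1}}).$$
Let $x_0=0$, and let $x_j$ be the projection of $U_j$ onto the ball of radius $3r_j$ around $x_{j-1}$. Define the functionals
$$G_j(f)=\bigl(e^{-4^{-j}\Delta/2}f\bigr)(x_j)\quad(1\le j\le J+1),\qquad G_{J+2}=0 .$$

**Step 2: the tree.** Build a $B$-ary tree of depth $J$. A node $v$ of depth $|v|=j$ carries the first $j$ blocks of the chain, and its children extend them independently by one block. Write $x_v$ for its center $x_j$, and put $r_v=r_j$ and $\|\cdot\|_v=\|\cdot\|_{x_v,r_v}$. The *defect* at $v$ is
$$D_v=\mathbb E[G_{j+1}-G_{j+2}\mid\text{the blocks of }v].$$
Estimate it by the average $\hat D_v$ over $N$ fresh continuations.

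**Step 3: the correction.** For a family $(S_u)$ of functionals, let
$$[S]_v=\sum_{u\succeq v}B^{|v|-|u|}S_u,$$
where the sum runs over $v$ and its descendants. Let $\mathcal K_v$ be the image of $\mathcal K$ under $z\mapsto x_v+r_vz$. Find $\hat\lambda\in\prod_v\mathcal K_v$ that minimizes, to within $1/N$, the convex function
$$\Psi(\lambda)=\sum_v2^{-\gamma|v|}B^{-|v|}\Bigl(\bigl\|[\lambda-\hat D]_v\bigr\|_v+\lambda_v(1)\Bigr).$$

**Step 4: the output.** Let $\hat\nu_v$ represent $\hat\lambda_v$ as in Definition 2. Return a draw from the normalization of $\hat\nu=\sum_vB^{-|v|}\hat\nu_v$, or return $0$ if $\hat\nu=0$.

For the exact process, the $U_j$ are conditionally independent noisy copies of one draw $Y\sim p$. Apart from clipping, each $G_j(f)$ is then unbiased for $f(Y)$, so the defects at interior nodes vanish. With a learned score, the defects record how finer scales contradict coarser ones. Adding them back restores the local moments but destroys positivity. Step 3 recovers positivity, and it is the only step whose cost can be exponential.

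**Proposition 1.** For every $\gamma$ there is a $1$-admissible set for which Steps 3 and 4 take time $(dN)^{Cd}$. For $\gamma\le4$ there is a $3d^2$-admissible set for which they take time $(dN)^C$.

Appendix A constructs both sets. They give the main estimate.

**Theorem 1.** Let $\gamma>0$ and $N=\lceil(d/\eta)^{C_0}\rceil$, where $C_0=C_0(\gamma)$ is large enough. With either set of Proposition 1, the sampler makes at most $(d/\eta)^C$ score queries, and for all $p\in\mathcal D_d$ and all $\hat s$,
$$\mathsf d_\gamma(q,p)\le C\kappa^\gamma\bigl(d+\log(1/\eta)\bigr)^{\gamma/2}\,\mathfrak A_\gamma+\eta .$$
Thus order $\gamma$ is attained with polynomially many queries. It is attained in polynomial time if $\gamma\le4$ or if $d$ is fixed.

The proof is in Appendix B. Since $\mathsf d_\gamma\le\mathsf d_4$ for $\gamma\ge4$, order $\min\{\gamma,4\}$ is always attainable in polynomial time. The next result shows that the weight $\sigma^\gamma$ is correct at every scale and for every size of error.

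**Theorem 2.** Let $a\ge\gamma>0$ and $\rho,\delta\in(0,1]$. There are $p^0,p^1\in\mathcal D_1$ and a single field $\hat s$ such that
$$\max_{i}\mathfrak A_a(p^i,\hat s)\le C\delta\rho^a,\qquad \mathsf d_\gamma(p^0,p^1)\ge c\,\delta\rho^\gamma .$$
Consequently no sampler has order greater than $\gamma$ in $\mathsf d_\gamma$.

Appendix C gives the two laws. The restriction $\gamma\le4$ for polynomial time is also necessary.

**Theorem 3.** Suppose that a polynomial-time sampler has order $a>4$ in $\mathsf d_\gamma$ for some $\gamma$. Then graph 3-colorability has a randomized polynomial-time algorithm with one-sided error in the same model of computation. For a sampler running on a Turing machine, this gives $\mathsf{NP}=\mathsf{RP}$.

The reduction is in Appendix D. Its learned score is an explicit cubic polynomial in $x$, so nothing is hidden inside the oracle. The threshold has a simple source. Order four requires matching local moments through degree three, which is tractable if the fourth moment may grow by a polynomial factor. A higher order requires matching the fourth moments too.

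## 5 Application to Minimax Estimation

Fix $d$, $\beta>0$ and a large constant $M$. In this section and Appendix E, constants may depend on them. Let $\mathcal P_\beta$ be the set of densities on $[0,1]^d$ with values in $[1/M,M]$ and $\beta$-Hölder norm at most $M$. Put $h=n^{-1/(2\beta+d)}$. Call a score estimator based on $n$ independent observations *rate-optimal* if
$$\sup_{p\in\mathcal P_\beta}\mathbb E\,\varepsilon(\sigma)^2\le Cn^{-1}\max\{\sigma,h\}^{-d}\qquad(0<\sigma\le1).\tag{1}$$
This is the integrated, $d$-dimensional form of the score-matching rate of Dou et al. [5].

**Corollary 1.** Let $\gamma>0$.

1. For every rate-optimal estimator, the sampler of Theorem 1 with $\eta=1/n$ runs in time polynomial in $n$ and satisfies
$$\sup_{p\in\mathcal P_\beta}\mathbb E\,\mathsf d_\gamma(q,p)\le C(\log n)^{1+\gamma/2}\Bigl(n^{-\frac{\beta+\gamma}{2\beta+d}}+n^{-1/2}\Bigr).$$
2. There is a randomized rate-optimal estimator whose reverse SDE, started from $N(0,nI)$ at time $n$, has expected $\mathsf d_\gamma$ error at least $c\,n^{-(\beta+1)/(2\beta+d)}$ for all $p\in\mathcal P_\beta$ and all large $n$.

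Appendix E proves both parts. The rate in part 1 is minimax up to the logarithm [1, 2]. For $d\ge3$ and $\gamma>1$, the two parts differ by a power of $n$ for the same learned score. Additional logarithms in (1), which are usual for neural estimators, change only the logarithmic factor.

## 6 Conclusion

An $L^2$-accurate score determines smooth statistics much more precisely than the standard samplers reveal. Polynomially many queries recover this precision at every order. Polynomial time recovers it up to order four and, unless 3-coloring is easy, no further.

These are complexity results. The polynomial has high degree, the sampler depends on $\gamma$, and we have not optimized the prefactor or run experiments. A practical sampler of order two would be a natural next step.

## Appendix A. Proof of Proposition 1

We use the ellipsoid method [24, Section 2.2]. Suppose a convex body in $\mathbb R^m$ lies between balls whose radii have ratio $\varrho$, and a convex objective is bounded by $A$ on it. The method then finds a feasible $1/N$-minimizer with $O(m^2\log(2\varrho AN))$ separation and subgradient calls. The tree has at most $N^C$ nodes, and subgradients of $\Psi$ are explicit.

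**General $\gamma$.** Take the points of the unit ball on a grid of mesh $c/(dN)$. Let $\mathcal K$ consist of the positive measures of mass at most one on these points. Rounding toward zero gives condition 1 of Definition 2, since $z\mapsto z^{\otimes l}$ is $l$-Lipschitz on the ball. Condition 2 holds with $\kappa=1$. We optimize directly over the weights, of which there are at most $(CdN)^d$ per node.

**The case $\gamma\le4$.** Consider the linear forms $\lambda$ on cubic polynomials that satisfy $\lambda(1)\le1$ and
$$\lambda\bigl(f^2(1\pm z_i)\bigr)\ge0\qquad\text{for all affine }f\text{ and all }i.\tag{2}$$
Let $\mathcal K$ consist of their restrictions to degree $k\le3$. Condition 1 holds with no error.

By (2), $|\lambda(f^2z_i)|\le\lambda(f^2)$. The identity
$$(1-z_i)^2(1+z_i)+(1+z_i)^2(1-z_i)=2(1-z_i^2)$$
gives $\lambda(z_i^2)\le\lambda(1)$. By polarization, every monomial moment is at most $\lambda(1)$ in absolute value. At one half of the uniform law on $\{\pm\frac12\}^d$, the matrices in (2) are at least $I/16$, so the body contains a ball of radius $c/d$. Eigenvectors give separating hyperplanes. Step 3 therefore takes time $(dN)^C$.

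It remains to construct a representing measure. If $\lambda(1)=0$ then $\lambda=0$, so we may normalize to $\lambda(1)=1$. Let $m$, $\Sigma$ and $T$ be the mean, covariance and third central moment tensor of $\lambda$. Then $|m_i|\le1$, $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le d$. For every unit vector $w$,
$$|\lambda(f^2\langle w,z-m\rangle)|\le2\sqrt d\,\lambda(f^2).$$
In an orthonormal eigenbasis $(e_i)$ of $\Sigma$, with eigenvalues $\omega_i$, polarization gives
$$|T_{ijl}|\le2\sqrt{d\,\omega_i\omega_j}.$$

For each ordered triple with $T_{ijl}\ne0$, relabel its entries so that $0<\omega_i\le\omega_j\le\omega_l$. Put
$$\alpha=\sqrt{\omega_i/\omega_j},\qquad\vartheta=\frac{T_{ijl}}{6\alpha},\qquad\text{so that}\qquad|\vartheta|\le\frac{\sqrt d\,\omega_j}{3}.$$
Let $\zeta$ equal $\operatorname{sign}(\vartheta)d^{7/2}$ with probability $|\vartheta|d^{-21/2}\le1$, and zero otherwise. With independent uniform signs $\epsilon_1,\epsilon_2$, define
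$$X=\zeta(\epsilon_1\alpha e_i+\epsilon_2e_j+\epsilon_1\epsilon_2e_l).$$
This vector is centered, and $|X|^2\le9d^7$. Even when indices coincide, its third moment tensor is $T_{ijl}\operatorname{sym}(e_i\otimes e_j\otimes e_l)$. Since $\mathbb E\zeta^2\le\omega_j/(3d^3)$, its covariance is diagonal and at most $\Sigma/d^3$.

Take these vectors independent and add them over the at most $d^3$ triples. The sum has third moment tensor $T$ and a diagonal covariance at most $\Sigma$. Add independent symmetric two-point variables along the $e_i$ to make the covariance exactly $\Sigma$, and then add $m$. The resulting vector $z$ has moments $\lambda$ through degree three and can be drawn in polynomial time.

For the independent centered summands,
$$\mathbb E\Bigl|\sum X\Bigr|^4\le3\Bigl(\sum\mathbb E|X|^2\Bigr)^2+\sum\mathbb E|X|^4\le3d^2+9d^8 .$$
Hence $\|z\|_{L^\gamma}\le\|z\|_{L^4}\le\sqrt d+12^{1/4}d^2\le3d^2$. ∎

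## Appendix B. Proof of Theorem 1

We construct a family of positive measures on the tree that has small objective value and whose total has mean nearly $p$. We then show that any two families with small objective value are close in $\mathsf d_\gamma$.

Condition on $\theta$. Let $Q$ be the law of the first $J+1$ blocks of the learned chain. Let $\mathcal F_j$ be generated by the first $j$ blocks, with $\mathcal F_0$ trivial, and write $\|\cdot\|_j=\|\cdot\|_{x_j,r_j}$.

For $i\ge j$ we have $|x_i-x_j|\le3r_j$. Expanding tensor powers about $x_i$ gives the first bound in
$$\|S\|_j\le C\|S\|_i\quad(i\ge j),\qquad\|G_j\|_j\le C.\tag{3}$$
The second follows from $G_j(f)=\mathbb Ef(x_j+\mathrm i\,2^{-j}\zeta)$, with $\zeta$ standard Gaussian, and from $R\ge\sqrt d$.

Let $P^0$ be the joint law of $Y\sim p$ and the grid values of $Z_\tau=\tau Y+W_\tau$, where $W$ is an independent Brownian motion. Under $P^0$,
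$$U_j=Y+2^{-j}\xi_j$$
with independent standard Gaussian vectors $\xi_j$. Let $P$ be $P^0$ conditioned on $|Y|\le R$ and on $|\xi_j|\le R$ for all $j\le J+1$. These $J+2$ events are independent, and each fails with probability at most $1/N$.

Under $P$, induction gives $x_j=U_j$ for $j\ge1$ and $|Y-x_j|\le r_j$ for $j\ge0$. Also, $\xi_{j+1}$ is a truncated Gaussian independent of $(Y,\mathcal F_j)$.

The law $Q$ has a positive density. Let $L_j=dP/dQ$ on $\mathcal F_j$, and put
$$h_j=\|1-\sqrt{L_j}\|_{L^2(Q)},\qquad H_j=\sum_{i\le j}h_i .$$

**Lemma 1.** For $1\le j\le J+1$,
$$\mathbb E_\theta h_j\le\sqrt2\min\{1,\varepsilon(2^{-j-1})\}+C\sqrt{(d+J)/N}.$$

*Proof.* This is the usual discretization argument [9, 10, 14]. The exact process is Markov and solves $dZ_\tau=m_\tau d\tau+d\widetilde W_\tau$, where $m_\tau=\mathbb E[Y\mid Z_\tau]$ is a martingale. By Tweedie's formula,
$$g(\tau):=\mathbb E|\hat m(\tau,Z_\tau)-m_\tau|^2=\tau^{-2}\|\hat s_{1/\tau}-s_{1/\tau}\|^2_{L^2(p_{1/\tau})}.$$

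A Brownian motion with adapted drift $u$ has relative entropy at most $\frac12\mathbb E\int|u|^2$ with respect to Wiener measure [25]. Apply this on $[0,\theta]$, and conditionally on each later step after subtracting the frozen learned drift. The chain rule and the orthogonality of martingale increments give
$$\mathrm{KL}\bigl(P^0|_{\mathcal F_j}\,\big\|\,Q|_{\mathcal F_j}\bigr)\le\frac{\mathbb E|Y|^2}{N}+\frac1{2N}\sum_{\tau_i<T_j}g(\tau_i).$$
Averaged over $\theta$, the last term is at most $\frac12\int_0^{4^{j+1}}g=\frac12\varepsilon(2^{-j-1})^2$.

Squared Hellinger distance is at most the relative entropy and at most $2$. Between $P$ and $P^0$ it is at most $2(J+2)/N$. The triangle inequality and Jensen's inequality finish the proof. ∎

Let $\mu_j$ be the law of $Y$ given $\mathcal F_j$ under $P$, with $\mu_j=\delta_{x_j}$ where $L_j=0$. Put
$$L_j^*=\max_{i\le j}L_i\ge1,\qquad w_j=L_j/L_j^* .$$
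For $0\le j\le J$, define
$$\pi_j=w_j\mu_j,\qquad \lambda_j^\circ=\pi_j-\mathbb E_Q[\pi_{j+1}\mid\mathcal F_j],\qquad e_j=\pi_j-\mathbb E_Q[G_{j+1}\mid\mathcal F_j],$$
with $\pi_{J+1}=e_{J+1}=0$.

**Lemma 2.** Each $\lambda_j^\circ$ is a positive measure of mass at most one on the ball of radius $r_j$ around $x_j$, and $\sum_{j=0}^J\mathbb E_Q\lambda_j^\circ=\mu_0$. Moreover,
$$\mathbb E_Q\lambda_j^\circ(1)\le4H_{j+1}\quad(j<J),\qquad\bigl(\mathbb E_Q\|e_j\|_j^2\bigr)^{1/2}\le C(H_{j+1}+N^{-1/2})\quad(j\le J).$$

*Proof.* For a Borel set $A$, the variable $L_j\mu_j(A)$ is the density of $P(\,\cdot\cap\{Y\in A\})$ on $\mathcal F_j$, so it is a $Q$-martingale. Since $L_j^*$ is nondecreasing, $\pi_j$ is a supermartingale of measures. Thus $0\le\lambda_j^\circ\le\pi_j\le\mu_j$, and the expectations telescope to $\pi_0=\mu_0$.

Next,
$$1-w_j\le2\bigl(\sqrt{L_j^*}-\sqrt{L_j}\bigr)\le4\max_{i\le j}|1-\sqrt{L_i}|,$$
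so
$$\|1-w_j\|_{L^2(Q)}\le4H_j.\tag{4}$$
For $j<J$, this gives $\mathbb E_Q\lambda_j^\circ(1)=\mathbb E_Q(w_j-w_{j+1})\le4H_{j+1}$.

To bound $e_j$, fix $(Y,\mathcal F_j)$ and consider the functional
$$f\mapsto(e^{-4^{-j-1}\Delta/2}f)(Y+2^{-j-1}\xi).$$
For standard Gaussian $\xi$ its mean is $\delta_Y$, and its norm $\|\cdot\|_j$ is at most $C(1+|\xi|/R)^k$. By Cauchy–Schwarz, conditioning on $|\xi|\le R$ changes the mean by at most $CN^{-1/2}$. Hence
$$\mathbb E_P[G_{j+1}\mid\mathcal F_j]=\mu_j+b_j,\qquad\|b_j\|_j\le CN^{-1/2}.$$

Let $V=L_{j+1}/L_j^*$. Bayes' formula gives $\mathbb E_Q[VG_{j+1}\mid\mathcal F_j]=w_j(\mu_j+b_j)$, so
$$e_j=\mathbb E_Q[(V-1)G_{j+1}\mid\mathcal F_j]-w_jb_j .$$
We have $\mathbb E_Q[V\mid\mathcal F_j]=w_j\le1$ and $\min\{V,1\}=w_{j+1}$. Therefore
$$\mathbb E_Q\bigl[|V-1|\bigm|\mathcal F_j\bigr]\le2\,\mathbb E_Q[1-w_{j+1}\mid\mathcal F_j].$$
The claim follows from (3) and (4). ∎

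Evaluating $\lambda_j^\circ$ and $e_j$ on the blocks of a node $v$ of depth $j$ defines $\lambda_v^\circ$ and $e_v$.

**Lemma 3.** With the expectation taken over all randomness, including $\theta$,
$$\mathbb E\Psi(\lambda^\circ)+\mathbb E\Psi(\hat\lambda)\le C\mathfrak A_\gamma+C(d+J)N^{-1/2}.$$

*Proof.* First fix $\theta$. By the tower property, $\lambda_v^\circ-D_v$ is the value at $v$ of $e_j-\mathbb E_Q[e_{j+1}\mid\mathcal F_j]$. Summing over a subtree gives
$$[\lambda^\circ-D]_v=e_v+\sum_{u\succ v}B^{|v|-|u|}\bigl(e_u-\mathbb E[e_u\mid\text{the blocks of the parent of }u]\bigr).$$
Given the tree up to depth $i-1$, the $B^{i-j}$ terms of depth $i>j$ are independent and centered, and the Hilbert norm $\|\cdot\|_v$ is fixed. By (3) and Lemma 2,
$$\mathbb E\bigl\|[\lambda^\circ-D]_v\bigr\|_v\le C\sum_{i=j}^JB^{-(i-j)/2}(H_{i+1}+N^{-1/2}).$$
Also $\mathbb E\|\hat D_u-D_u\|_u\le CN^{-1/2}$ by (3), so $\mathbb E\|[\hat D-D]_v\|_v\le CJN^{-1/2}$.

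Our choice of $B$ gives $2^{-\gamma j}B^{-(i-j)/2}\le2^{-\gamma i}2^{-(i-j)}$. Sum over depths, and bound the masses by Lemma 2 at interior nodes and by one at the leaves. This yields
$$\mathbb E[\Psi(\lambda^\circ)\mid\theta]\le C\sum_{i=0}^J2^{-\gamma i}H_{i+1}+2^{-\gamma J}+CJN^{-1/2}.$$
The first sum is at most $C\sum_{i=1}^{J+1}2^{-\gamma i}h_i$, and $2^{-\gamma J}\le N^{-1/2}$. Lemma 1 now gives the bound for $\lambda^\circ$.

By admissibility, each $\lambda_v^\circ$ is within $1/N$ of $\mathcal K_v$ in $\|\cdot\|_v$. Hence (3) and the near-optimality of $\hat\lambda$ give $\Psi(\hat\lambda)\le\Psi(\lambda^\circ)+CJ/N$. ∎

**Lemma 4.** Let $\nu_v$ be positive measures with functionals $\lambda_v$ and with $\int|y-x_v|^\gamma d\nu_v\le(\kappa r_v)^\gamma\lambda_v(1)$. For $\phi\in\mathcal C^\gamma$, let $\phi_v$ be its Taylor polynomial of degree $k$ at $x_v$. Then
$$\Bigl|\sum_vB^{-|v|}\nu_v(\phi)-\sum_vB^{-|v|}\hat D_v(\phi_v)\Bigr|\le C(\kappa R)^\gamma\Psi(\lambda).$$

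*Proof.* Taylor's theorem gives $|\nabla^l(\phi-\phi_v)(y)|\le|y-x_v|^{\gamma-l}$ for $l\le k$. Replacing each $\nu_v(\phi)$ by $\lambda_v(\phi_v)$ therefore costs at most $(\kappa R)^\gamma\Psi(\lambda)$ in total.

Put $f_u=\phi_u-\phi_{\operatorname{parent}(u)}$, with $f_u=\phi_u$ at the root. Then $|\nabla^lf_u(x_u)|\le(3r_u)^{\gamma-l}$, where at the root we use $R\ge1$. Thus $|S(f_u)|\le Cr_u^\gamma\|S\|_u$ for every functional $S$. Since $\phi_v=\sum_{u\preceq v}f_u$,
$$\sum_vB^{-|v|}(\lambda_v-\hat D_v)(\phi_v)=\sum_uB^{-|u|}[\lambda-\hat D]_u(f_u).$$
The right side is at most $CR^\gamma\Psi(\lambda)$ in absolute value. ∎

*Proof of Theorem 1.* Let $\nu^\circ=\sum_vB^{-|v|}\lambda_v^\circ$. By Lemma 2, $\mathbb E\nu^\circ=\mu_0$, which is $p$ conditioned on $|Y|\le R$. Thus $|\mathbb E\nu^\circ(\phi)-p(\phi)|\le2/N$ for $\phi\in\mathcal C^\gamma$. Applying Lemma 4 to both families gives
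$$|\hat\nu(\phi)-\nu^\circ(\phi)|\le C(\kappa R)^\gamma\bigl(\Psi(\hat\lambda)+\Psi(\lambda^\circ)\bigr).$$

The value $\hat D_v(1)$ is zero at interior nodes and one at leaves. The root term of $\Psi$ therefore gives $|\hat\nu(1)-1|\le\Psi(\hat\lambda)$. Since $|\phi|\le1$, the normalization in Step 4 changes $\hat\nu(\phi)$ by at most this amount, also when $\hat\nu=0$.

Taking expectations and using Lemma 3,
$$\mathsf d_\gamma(q,p)\le C(\kappa R)^\gamma\bigl(\mathfrak A_\gamma+(d+J)N^{-1/2}\bigr).$$
Since $\kappa\le3d^2$, the second contribution is at most $\eta$ for large $C_0$. Moreover $R^2\le C(d+\log(1/\eta))$. The number of queries is at most $CB^JN^24^J\le N^C$, and Proposition 1 bounds the remaining time. ∎

## Appendix C. Proof of Theorem 2

For compactly supported laws $p,p'$, the relative de Bruijn identity reads
$$\frac{d}{dt}\mathrm{KL}(p_t\|p'_t)=-\tfrac12\|\nabla\log p_t-\nabla\log p'_t\|^2_{L^2(p_t)}.\tag{5}$$

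Fix an integer $\ell>a$. On the points $y_i=\rho(i/\ell-1/2)$, $0\le i\le\ell$, define
$$p^0(y_i)=2^{-\ell}\binom\ell i,\qquad p^1(y_i)=\bigl(1+\delta(-1)^i\bigr)p^0(y_i).$$
The difference $\Delta_m$ of their $m$-th moments vanishes for $m<\ell$, and always $|\Delta_m|\le\delta\rho^m$. Let $\hat s$ be the exact score of $p^0$, so that $\mathfrak A_a(p^0,\hat s)=0$.

For the target $p^1$, identity (5) gives $\varepsilon(\sigma)^2\le2\chi^2(p^1_{\sigma^2}\|p^0_{\sigma^2})$. By data processing, this is at most $2\delta^2$.

Now let $\sigma\ge\rho$. Since $p^0$ is centered, Jensen's inequality bounds $p^0_{\sigma^2}$ below by $e^{-1/2}$ times the $N(0,\sigma^2)$ density. Hermite expansion, as in [15], gives
$$\chi^2(p^1_{\sigma^2}\|p^0_{\sigma^2})\le e^{1/2}\sum_{m\ge\ell}\frac{\Delta_m^2}{m!\,\sigma^{2m}}\le C\delta^2(\rho/\sigma)^{2\ell}.$$
Thus $\varepsilon(\sigma)\le C\delta\min\{1,(\rho/\sigma)^\ell\}$, and summation gives $\mathfrak A_a(p^1,\hat s)\le C\delta\rho^a$.

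The function $\phi(y)=c\rho^\gamma\cos(\pi\ell(y/\rho+1/2))$ lies in $\mathcal C^\gamma$ and satisfies $p^1(\phi)-p^0(\phi)=c\delta\rho^\gamma$. A sampler has the same output law for both targets, so it errs by at least $c\delta\rho^\gamma/2$ on one of them. Taking $\delta=1$, $\eta=\rho^a$ and $\rho\to0$ excludes every order $a>\gamma$. ∎

## Appendix D. Proof of Theorem 3

Since $\mathfrak A_a$ decreases in $a$, we may assume $4<a\le5$. Constants may depend on the sampler.

**An encoding with known pair marginals.** Suppose that a graph without isolated vertices has a proper coloring with colors $\{1,2,3\}$. Permute the colors uniformly at random and call the result $\chi$. Let $H\subset S_3$ be the stabilizer of $1$.

Given $\chi$, choose for each vertex $u$, independently, three *shares* $g_{u,1},g_{u,2},g_{u,3}\in S_3$. They are uniform subject to $g_u(1)=\chi(u)$, where $g_u=g_{u,1}g_{u,2}g_{u,3}$. The shares are uniform and pairwise independent.

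For each edge $e=(u,v)$, put
$$(a_1,\dots,a_6)=(g_{v,3}^{-1},g_{v,2}^{-1},g_{v,1}^{-1},g_{u,1},g_{u,2},g_{u,3}).$$
The product is $g_v^{-1}g_u\notin H$. Independently for each edge, draw uniform $t_0,t_6\in H$ and $t_1,\dots,t_5\in S_3$. Define seven variables
$$A_{e,i}=(t_{i-1},a_i,t_i)\quad(1\le i\le6),\qquad B_e=(t_{i-1}^{-1}a_it_i)_{i=1}^6 .$$
The alphabets of the $A_{e,i}$ are the triples, with $t_0,t_6$ restricted to $H$. The alphabet of $B_e$ is the set of sextuples whose product lies outside $H$. All alphabets have size at most $K=6^6$.

The variables satisfy three kinds of pairwise constraints:

- $A_{e,i}$ and $A_{e,i+1}$ agree on $t_i$;
- $A_{e,i}$ gives the $i$-th entry of $B_e$;
- any two $A$-variables that involve the same share agree on it.

Conversely, every assignment satisfying these constraints has $g_v^{-1}g_u\notin H$ on each edge. It therefore yields the proper coloring $u\mapsto g_u(1)$.

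We claim that the joint law of any two variables can be computed without knowing a coloring.

For two variables of the same edge, the law is determined by that of $(\chi(u),\chi(v))$, which is uniform on distinct pairs.

Variables of different edges are independent given the shares. The conditional law of $A_{e,i}$ involves one share. The conditional law of $B_e$ is uniform on its alphabet. Indeed, for $g\notin H$ the map $(t_0,t_6)\mapsto t_0^{-1}gt_6$ is a bijection from $H^2$ to $S_3\setminus H$, and given $t_0,t_6$ the first five entries of $B_e$ are independent and uniform. Pairwise independence of the shares proves the claim. In both cases an enumeration of constant size computes the law.

**The target and the learned score.** Use one coordinate for each variable $w$ and each symbol $\alpha$ of its alphabet, and let $d$ be the number of coordinates. For $\rho\le1/2$ and independent uniform signs $\epsilon_{w,\alpha}$, let $p$ be the law of
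$$Y_{w,\alpha}=\rho\,\epsilon_{w,\alpha}\mathbf 1\{w\text{ takes the value }\alpha\}.$$
Then $p\in\mathcal D_d$, and $|Y|$ is a constant at most $\sqrt d\rho$. Monomials with an odd exponent have mean zero. The other monomials of degree at most four involve at most two variables. So all moments through degree four are computable from the graph.

Let $\Lambda(\vartheta)=\log\mathbb Ee^{\langle\vartheta,Y\rangle}$, and let $\Lambda_4$ be its Taylor polynomial of degree four at zero. Since $|Y|$ is constant, $s_t(x)=(\nabla\Lambda(x/t)-x)/t$. We give the sampler the computable field
$$\hat s_t(x)=\bigl(\nabla\Lambda_4(x/t)-x\bigr)/t .$$

The function $\Lambda$ is even, and its sixth directional derivatives are cumulants of tilted laws on the ball of radius $\sqrt d\rho$. Hence
$$|\nabla\Lambda(\vartheta)-\nabla\Lambda_4(\vartheta)|\le Cd^3\rho^6|\vartheta|^5 .$$
For $t\ge\rho^2$ we have $\int|x|^{10}dp_t\le C(dt)^5$, so $\|\hat s_t-s_t\|_{L^2(p_t)}\le Cd^6\rho^6t^{-7/2}$. It follows that $\varepsilon(\sigma)\le Cd^6(\rho/\sigma)^6$ for $\sigma\ge\rho$. Bounding the minimum in Definition 1 by one at smaller scales gives
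$$\mathfrak A_a\le Cd^6\rho^a .$$

**Decoding.** Define
$$F(y)=\sum_w\Bigl(\sum_\alpha y_{w,\alpha}^2-\rho^2\Bigr)^2+\sum y_{w,\alpha}^2\,y_{w',\alpha'}^2,$$
where the second sum runs over the pairs of values that violate a constraint. Then $F(Y)=0$.

Let $\phi=1-e^{-F}$. Cauchy–Schwarz gives $|y|^2\le d+\sqrt{dF(y)}$. Each derivative of $\phi$ of order between $1$ and $\lceil\gamma\rceil$ is therefore bounded by $d^C(1+F)^Ce^{-F}$. Thus $d^{-C}\phi\in\mathcal C^\gamma$ for a suitable $C$.

Run the sampler with $\eta=\rho^5$, and call its output $\hat Y$. Definition 1 gives
$$\mathbb E\phi(\hat Y)\le\bigl(d+\log(1/\rho)\bigr)^C\rho^a .$$
Put $c_0=1/(4K^2)$. Since $a>4$, we can take $\rho=d^{-C_1}$, with $C_1$ a large integer, so that the right side is at most $c_0\rho^4/4$. By Markov's inequality, $F(\hat Y)<c_0\rho^4$ with probability at least $1/2$.

On this event, assign to each $w$ a symbol that maximizes $\hat Y_{w,\alpha}^2$. The first sum in $F$ forces each maximum to exceed $\rho^2/(2K)$. A violated constraint would then contribute more than $c_0\rho^4$ to the second sum. So the assignment satisfies all constraints and yields a proper coloring.

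For an arbitrary graph, compute the same tables, run the sampler with its polynomial time limit, and accept only if the decoded coloring is proper. This accepts 3-colorable graphs with probability at least $1/2$ and never accepts other graphs. The field $\hat s$ is a rational function with rational coefficients of polynomial length, so a Turing machine can answer rational queries exactly. ∎

## Appendix E. Proof of Corollary 1

**Part 1.** By (1) and Jensen's inequality,
$$\mathbb E\,\mathfrak A_\gamma\le Cn^{-1/2}\sum_{j\ge0}2^{-\gamma j}\max\{2^{-j},h\}^{-d/2}\le C\log n\,\bigl(h^{\beta+\gamma}+n^{-1/2}\bigr).$$
Apply Theorem 1 conditionally on the learned score.

**Part 2, high noise.** For $t>h^2$ we use a variant of the estimator in [5]. Let $u$ be the uniform law on the cube, and let $\varphi_t$ be the $N(0,tI)$ density. The posterior density under $u$ is $K_t(x,y)=\varphi_t(x-y)/u_t(x)$ for $y$ in the cube. Let $m(x)$ be its mean and put $\varsigma=\min\{\sqrt t,1\}$. This posterior is a Gaussian restricted to the cube, so its covariance is at most $\varsigma^2I$.

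The ratio $g=p_t/u_t$ lies in $[1/M,M]$ and has the unbiased estimate $\hat g=n^{-1}\sum_iK_t(\cdot,Y_i)$. Set
$$\hat s_t=\nabla\log u_t+\frac{\nabla\hat g}{\max\{\hat g,1/M\}}.$$
Since $\nabla_xK_t=K_t\,(y-m(x))/t$, we have $|\nabla g|\le C\varsigma/t$. Hence
$$|\hat s_t-s_t|\le C|\nabla\hat g-\nabla g|+C(\varsigma/t)|\hat g-g|.$$

Let $Y'\sim u$ and $X=Y'+\sqrt t\,\xi$ with $\xi$ standard Gaussian. Bounding variances by second moments gives
$$\mathbb E\|\hat s_t-s_t\|_{L^2(p_t)}^2\le\frac C{nt^2}\,\mathbb E\bigl[K_t(X,Y')\bigl(\varsigma^2+|Y'-m(X)|^2\bigr)\bigr].$$
Restricting the integral $u_t(X)$ to points within $\varsigma$ of $Y'$ shows that $K_t(X,Y')\le C\varsigma^{-d}e^{|\xi|}$. Also $\|Y'-m(X)\|_{L^4}\le C\varsigma$. By Cauchy–Schwarz, the display is at most $Cn^{-1}\varsigma^{2-d}t^{-2}$. Integration gives (1) for $\sigma\ge h$.

**Part 2, low noise.** Take a standard density estimator with mean squared $L^2$ error $O(h^{2\beta})$. Project it in $L^2$ onto the convex set of densities on the cube with values in $[1/M,M]$. The result $\hat p$ satisfies $\mathbb E\,\mathrm{KL}(p\|\hat p)\le Ch^{2\beta}$. By (5), its score has expected integrated squared error $O(h^{2\beta})$.

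Choose a uniform random sign. For $t\le h^2$, let $\hat s_t$ be the exact score of the tilted law
$$\hat p^\pm(y)\propto e^{\pm h^{\beta-1}y_1}\hat p(y).$$
If $\tilde m_t$ is the denoiser of $\hat p$, then the denoiser of $\hat p^\pm$ is $\tilde m_t(x\pm th^{\beta-1}e_1)$. The matrix $t\nabla\tilde m_t$ is a posterior covariance, and it lies within a factor $M^2$ of the covariance of $K_t(x,\cdot)$. The tilt therefore changes the score by at most $M^2h^{\beta-1}$. This adds $O(h^{2\beta})$ to the integrated squared error. Since $h^{2\beta}=n^{-1}h^{-d}$, condition (1) holds for all $\sigma$.

**Part 2, the bias.** The state $x$ of the reverse SDE at time $h^2$ does not depend on the sign. By Girsanov's theorem and Pinsker's inequality, its law is within expected total variation $o(1)$ of $p_{h^2}$. Thus $x_1\in[1/4,3/4]$ with probability at least $c$.

Given $x$, the output follows the posterior under $\hat p^\pm$, whose mean is $\tilde m_{h^2}(x\pm h^{\beta+1}e_1)$. The difference between the first coordinates of these two means is always nonnegative. It is at least $ch^{\beta+1}$ when $x_1\in[1/4,3/4]$ and $n$ is large, because the posterior variance of $y_1$ is then at least $ch^2$ along the segment joining the two arguments.

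Both output laws $q^\pm$ are supported in the cube, where a fixed multiple of $y_1$ agrees with a member of $\mathcal C^\gamma$. Hence
$$\mathbb E\,\mathsf d_\gamma(q^+,p)+\mathbb E\,\mathsf d_\gamma(q^-,p)\ge\mathbb E\,\mathsf d_\gamma(q^+,q^-)\ge ch^{\beta+1}.$$
Averaging over the sign completes the proof. ∎
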